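# When Is the Xie–Liu Variance Estimator Conservative? Sharp Bounds for the Weighted Kaplan–Meier Estimator

Claude

*Autonomous unpublished manuscript*

## Introduction

The inverse probability of treatment weighted Kaplan–Meier (IPTW KM) estimator of Xie and Liu [1] (henceforth XL) is a standard tool for comparing survival curves in observational studies. XL estimate its variance by Greenwood's formula, with the size of each risk set replaced by Kish's effective sample size [2]. Zhang, Shao and Ye [3] (henceforth ZSY) derived the asymptotic variance when the propensity score is estimated; see also Deng and Wang [4]. Since estimating the weights reduces the variance [5], ZSY expected the XL formula to be conservative, and their simulation agreed.

This letter asks when the XL formula is in fact conservative, and how far wrong it can be otherwise. The argument above presumes that the formula is correct for known weights. In the closest earlier work, Xu, Zhang, Gerhard and Tan [6] point out that XL's analysis implicitly takes survival to be unrelated to the covariates. They classify the XL variance estimator as model-based, and they show that the robust estimator is consistent for fixed weights. For uncensored means and known weights, Shook-Sa and Hudgens [7] express the error of Kish's approximation as a covariance and bound it by the Cauchy–Schwarz inequality. Robust variances can also be too small under other weighting schemes, for a different reason [8, 9]. To our knowledge, no criterion for conservativeness and no sharp error bound is available for the XL formula.

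We provide both, allowing for censoring and for estimation of the propensity score. In a Cox model with normal covariates, the XL formula is conservative for both curves at all times only if there is no confounding. For any given survival curve, censoring curve and range of propensity scores, we determine the largest factor by which the formula can understate the variance. This factor is always greater than one. It approaches the ratio of the extreme weights when events are rare, and at a fixed time it grows like the square root of that ratio. For a saturated propensity model there is a sharp bound that does not involve the weights. Underestimation occurs even in ZSY's simulation design.

## Error Bounds for the XL Variance Estimator

The data are $n$ independent copies of $(T,\delta,X,Z)$: the follow-up time, the event indicator, the treatment indicator, and a covariate vector that includes a constant. The weights come from a logistic regression of $X$ on $Z$, fitted by maximum likelihood. Write $T^*$ for the potential failure time in the arm under study, and $S$ for its survival function. We assume the following.

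**(A1)** The propensity score $\pi=\Pr(X=1\mid Z)$ has logit $L=\gamma_0^TZ$, the matrix $\mathrm E[ZZ^T]$ is nonsingular, and $\mathrm E\,e^{s\|Z\|}<\infty$ for all $s$.

**(A2)** $X$ is independent of $T^*$ given $Z$. Within the arm, the censoring time $C$ is independent of $(Z,T^*)$ and has survival function $G$.

**(A3)** $S$ and $G$ are continuous, $S(0)=G(0)=1$, $S(v)<1$ for $v>0$, and $S(t)G(t)>0$ at the time $t>0$ of interest.

Under these assumptions the IPTW KM estimator $\hat S(t)$ is consistent. The XL estimator of its variance is

$$\hat V_{\rm XL}=\hat S(t)^2\sum_{t_j\le t}\frac{\sum_{i\in\mathcal R_j}\hat w_i^2}{\big(\sum_{i\in\mathcal R_j}\hat w_i\big)^2}\,\frac{\hat\lambda_j}{1-\hat\lambda_j},$$

where $\mathcal R_j$ is the arm's risk set at the failure time $t_j$ and $\hat\lambda_j$ is the weighted fraction failing there.

We treat three targets together, each identified by a function $\omega$ of the propensity score:

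- the treated curve, with $\omega=1/\pi$;
- the control curve, with $\omega=1/(1-\pi)$;
- the treatment difference under the null, with $\omega=1/[\pi(1-\pi)]$.

For the difference, the two XL variances are added. "Under the null" means that the arms share $G$ and the law of $T^*$ given $Z$. Table 1 collects the other notation. In expectations involving $\varphi$, $C$ is independent of $(Z,T^*)$.

*Table 1. Notations*

| Notation | Definition |
|---|---|
| $F,\ Q$ | $1-S,\ \ SG$ |
| $\Lambda,\ \Lambda_C$ | $-\log S,\ \ -\log G$ |
| $\sigma,\ p$ | $S(t),\ \ F(t)$ |
| $A(y),\ B(y)$ | $\int_0^y d\Lambda/Q,\ \ \int_0^y d\Lambda/(SQ)$ |
| $\varphi$ | $\sigma\,[A(T^*\wedge C\wedge t)-1\{T^*\le C\wedge t\}/Q(T^*)]$ |
| $\mu(y),\ q(y)$ | $\mathrm E[\varphi\mid T^*=y],\ \ \mathrm E[\varphi^2\mid T^*=y]$ |
| $\kappa(y)$ | $\sigma^2B(y\wedge t)$ |
| $m(v)$ | $\mathrm E[\omega\mid T^*>v]$ |
| $h,\ V_1$ | $\pi(1-\pi),\ \ \mathrm E[hZZ^T]$ |
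| $b,\ J$ | $\mathrm E[\omega h\,\mu(T^*)Z],\ \ b^TV_1^{-1}b$ |

Inside expectations, $\mu$, $q$ and $\kappa$ are evaluated at $T^*$. By Lemma 1 in the Appendix, the point estimator is asymptotically normal with variance $V/n$, and $n\hat V_{\rm XL}\to V_{\rm XL}$ in probability, where

$$V=\min_\alpha\mathrm E\big[\omega q-2\omega h\mu\,\alpha^TZ+h(\alpha^TZ)^2\big]=\mathrm E[\omega q]-J,\qquad V_{\rm XL}=\mathrm E[\omega\kappa].\tag{1}$$

We call the XL formula *conservative* if $V\le V_{\rm XL}$. Its nominal 95% interval has limiting coverage $2\Phi(1.96\sqrt{V_{\rm XL}/V})-1$. Lemma 2 gives

$$V_{\rm XL}-V=J+\sigma^2\int_0^t\Big(\frac1Q-2A\Big)\,dm.\tag{2}$$

The term $J\ge0$ is the gain from estimating the propensity score, which ZSY identified. The second term can have either sign. It appears because subjects who fail need not carry the same weights as those who remain at risk. For a single curve, $m(v)$ is the limit of $\sum\hat w_i^2/\sum\hat w_i$ over the risk set at $v$, so it can be plotted from the data.

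**Theorem 1.** *Fix the law of $(Z,X,T^*)$ and a horizon $\tau$ with $S(\tau)>0$. Put*

$$D(u,t)=\int_u^t\Big[2-\frac{S(u)}{S(v)}\Big]dm(v).$$

*The XL formula is conservative for every $t\le\tau$ and every $G$ satisfying (A3) if and only if $m$ is nondecreasing on $[0,\tau]$ and $D(u,\tau)\ge0$ for all $u<\tau$. When $S(\tau)\ge1/2$, the first condition alone is necessary and sufficient.*

Thus heavily weighted subjects must not tend to fail first. Large weights in the two arms come from opposite ends of the propensity scale, so ordinary confounding violates the condition in one of them. The next result shows that no special censoring pattern is needed to produce underestimation.

**Corollary 1.** *Suppose $\Pr(T^*>v\mid Z)=\exp\{-r\Lambda_0(v)\}$ with $r=e^{\theta^TZ}$. For every fixed $G$,*

$$\lim_{t\downarrow0}\frac{V}{V_{\rm XL}}=\frac{\mathrm E[\omega r]}{\mathrm E[\omega]\,\mathrm E[r]}.\tag{3}$$

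*Suppose also that the nonconstant covariates are jointly normal and that $\theta$ is common to the arms. Let $c=\mathrm{Cov}(L,\theta^TZ)$. Then $V>V_{\rm XL}$ at all sufficiently small $t$ for the treated curve if $c<0$, and for the control curve if $c>0$. If $c=0$, the formula is conservative for both curves at all $t$.*

When $c=0$, treatment is independent of $T^*$, and there was no confounding for the weights to remove.

We now turn to the size of the error. Fix $S$, $G$, $t$ and an interval $I=[\varepsilon,1-\varepsilon]$ with $0<\varepsilon<1/2$. Let $R$ be the supremum of $V/V_{\rm XL}$ over all studies satisfying (A1)–(A3) that have these curves and have $\pi\in I$. Any number of covariates is allowed. Regard $\omega$ and $h$ as functions on $I$, and let $\Gamma=\omega_{\max}/\omega_{\min}$, so that

$$\Gamma=\frac{1-\varepsilon}{\varepsilon}\ \text{ for either curve},\qquad\Gamma=\frac1{4\varepsilon(1-\varepsilon)}\ \text{ for the difference}.$$

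For $\alpha\in\mathbb R^2$, put $\ell_\alpha(x)=\alpha_1+\alpha_2\operatorname{logit}x$ and

$$f_{\rho,\alpha}(y,x)=\omega(x)[q(y)-\rho\kappa(y)]-2\omega(x)h(x)\mu(y)\ell_\alpha(x)+h(x)\ell_\alpha(x)^2.$$

Lemma 2 expresses $\mu$ and $q$ explicitly in terms of $S$ and $G$.

**Theorem 2.**

*(a) $R$ is the unique zero of*

$$\Psi(\rho)=\inf_{\alpha\in\mathbb R^2}\mathrm E\max_{x\in I}f_{\rho,\alpha}(T^*,x).$$

*It is attained by a study with one nonconstant covariate, and $1<R\le\Gamma$.*

*(b) For fixed $\varepsilon$, $R\to\Gamma$ as $t\downarrow0$.*

*(c) For fixed $t$,*

$$R\sim\sqrt{\frac{\Gamma}{2A(t)}}\qquad\text{as }\varepsilon\downarrow0.$$

*If $d\Lambda_C\le K\,d\Lambda$ on $[0,t]$, then for every $\varepsilon$,*

$$R\le\max(K,2)+\sqrt{\frac{\Gamma-1}{2A(t)}}.$$

Here $A(t)$ is the usual Greenwood integral, equal to $F(t)/S(t)$ without censoring. By part (c), at any fixed time and under any censoring law, the limiting coverage can be arbitrarily close to zero. This happens even though the propensity model is correct and is estimated. A saturated model, meaning one with a free parameter for each of finitely many strata, behaves differently.

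**Theorem 3.** *Suppose the propensity model is saturated, or more generally that $\omega$ is a linear combination of the components of $Z$. If $d\Lambda_C\le K\,d\Lambda$ on $[0,t]$, then, however extreme the weights,*

$$\frac{V}{V_{\rm XL}}\le\max\Big\{K,\ \frac{2}{1-S(t)^2}\Big\}.$$

*For each $S$, $t$ and $K\ge0$, the right side is the supremum over such censoring laws and over studies with two strata.*

When the covariates are available, ZSY's variance formula avoids these errors. When only the weights are available, one can evaluate (1) with $(1,L)$ in place of $Z$. The result depends only on the law of $(\pi,X,T,\delta)$. It lies between $V$ and the fixed-weight robust variance $\mathrm E[\omega q]$, because the minimum is taken over a subspace. It equals $V$ when $Z=(1,L)$, so it is the smallest upper bound on $V$ determined by that law.

## Numerical Examples

All numbers in this section are evaluations of the asymptotic formulas, with $n\to\infty$ taken before any other limit. They are not Monte Carlo results.

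Suppose all propensity scores lie in $[0.1,0.9]$. By Theorem 2(b), as events become rare, the worst coverage of a nominal 95% interval for one curve tends to 49%. The worst size of a nominal 5% test of the difference tends to 24%.

Substantial errors also occur far from the worst case. Let 20% of the population be frail, with $\pi=0.1$ and risk $p_Z=0.30$ by time $t$. Let the rest have $\pi=0.6$ and $p_Z=0.05$. Treatment has no effect, each stratum has a constant failure density on $[0,t]$, and nobody is censored before $t$. Then $p=0.1$ and

$$\mathrm E[\kappa\mid Z]=\sigma^2\int_0^p\frac{1-up_Z/p}{(1-u)^3}\,du=p-\frac{p(p+p_Z)}2.$$

Formula (5) in the Appendix gives $V$. Table 2 shows the results.

*Table 2. The two-stratum example*

| Target | $V$ | $V_{\rm XL}$ | Coverage of the XL interval |
|---|---|---|---|
| Treated curve | 0.493 | 0.283 | 86.3% |
| Control curve | 0.152 | 0.203 | 97.7% |
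| Difference | 0.625 | 0.486 | 91.6% |

Finally, consider ZSY's design. It has three independent standard normal covariates, $\gamma_0=(0,0,0.5,1)^T$, and unit exponential censoring. Failure times are exponential with mean $\exp(\eta_0^TZ)$, where $\eta_0=(0,1,2,3)^T\beta_0$. Thus $\mathrm{Var}(L)=5/4$ and $c=-4\beta_0$. The limit (3) is $(1+e^{5/8\pm4\beta_0})/(1+e^{5/8})$, with the upper sign for the treated curve. For the difference it is the average of the two values.

*Table 3. Limit of $V/V_{\rm XL}$ as $t\downarrow0$ in ZSY's design*

| $\beta_0$ | Treated | Control | Difference |
|---|---|---|---|
| 0.25 | 2.12 | 0.59 | 1.35 |
| 0.5 | 5.16 | 0.44 | 2.80 |
| 1 | 35.9 | 0.36 | 18.1 |

Underestimation also occurs at ZSY's time point $t=0.5$. All terms of (2) are smooth in $\beta_0$, by dominated convergence. At $\beta_0=0$ we have $b=0$, $1/Q-2A\equiv1$, and $V_{\rm XL}=\sigma^2(1+e^{5/8})(e^{2t}-1)/2$ for either curve. Hence $J=O(\beta_0^2)$, while uniformly on $[0,t]$,

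$$m'(v)=-\mathrm{Cov}(\omega,r\mid T^*>v)=\mp4e^{5/8}\beta_0+O(\beta_0^2).$$

Substituting in (2),

$$\frac V{V_{\rm XL}}=1\pm\frac{8te^{5/8}}{(1+e^{5/8})(e^{2t}-1)}\,\beta_0+O(\beta_0^2).$$

The coefficient is $1.52$ at $t=0.5$. So for all small $\beta_0>0$, the variance of one curve is underestimated. If $\exp(\eta_0^TZ)$ is used as the rate instead of the mean, the two arms trade places. ZSY display one arm and the difference, and in the difference the first-order errors cancel.

## Appendix

Let $\bar\mu=\mathrm E[\mu\mid Z]$. Put $c_0=1$ for a curve and $c_0=0$ for the difference. For all three targets, $\omega h\le1$ and $\omega^2h=\omega-c_0$.

**Lemma 1.** *The limits $V$ and $V_{\rm XL}$ are given by (1). Moreover,*

$$J\le\mathrm E[\omega^2h\bar\mu^2].\tag{4}$$

*For a saturated model, equality holds and*

$$V=\mathrm E[\omega\,\mathrm{Var}(\varphi\mid Z)]+c_0\mathrm E[\bar\mu^2].\tag{5}$$

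*Proof.* For arm $k$, let $N(v)=1\{T\le v,\delta=1,X=k\}$ and $Y(v)=1\{T\ge v,X=k\}$. Let $w_\gamma$ be the IPTW weight at parameter $\gamma$, and $w=w_{\gamma_0}$. By (A2),

$$\mathrm E[wY(v)]=Q(v),\qquad\mathrm E[wN(v)]=\int_0^vQ\,d\Lambda,\qquad\mathrm E[w^2Y(v)]=m(v)Q(v).$$

The functions $w_\gamma N(v)$, $w_\gamma Y(v)$ and $w_\gamma^2Y(v)$ are monotone in $v$ and Lipschitz in $\gamma$ near $\gamma_0$. By (A1), their envelopes and Lipschitz constants are square integrable. These classes therefore have polynomial bracketing numbers and are Donsker [10, Chapter 19]. The delta method for the product-limit map [10, Chapter 20] then gives the expansion of ZSY,

$$\hat S(t)-S(t)=\frac1n\sum_iw_i\varphi_{k,i}+(\hat\gamma-\gamma_0)^T\mathrm E[\dot w\varphi_k]+o_p(n^{-1/2}).$$

Here $\varphi_k=1\{X=k\}\varphi$, and $\dot w=-wZ(X-\pi)$ is the gradient of $w_\gamma$ at $\gamma_0$.

The influence function of $\hat\gamma$ is $V_1^{-1}Z(X-\pi)$. As in [5], the influence function of $\hat S(t)$ is therefore the residual from projecting $w\varphi_k$ on $Z(X-\pi)$. Now

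$$\mathrm E[w^2\varphi_k^2]=\mathrm E[\omega q],\quad \mathrm E[w\varphi_1Z(X-\pi)]=\mathrm E[(1-\pi)\mu Z],\quad\mathrm E[w\varphi_0Z(X-\pi)]=-\mathrm E[\pi\mu Z].$$

This gives $V=\mathrm E[\omega q]-J$ for each curve. It also gives it for the difference, because $\varphi_1\varphi_0=0$. Minimizing the quadratic in (1) yields the same value.

The weighted Nelson–Aalen estimator converges uniformly to the continuous function $\Lambda$, so $\max_j\hat\lambda_j\to0$ in probability. The risk set averages also converge uniformly. Hence

$$n\hat V_{\rm XL}\to\sigma^2\int_0^t\frac{m\,d\Lambda}{Q}=\sigma^2\int_0^t\mathrm E[\omega1\{T^*>v\}]\,dB(v)=\mathrm E[\omega\kappa].\tag{6}$$

Adding the two arms covers the difference.

Finally, $J$ is the squared norm of the projection of $\omega\bar\mu$ on the span of $Z$ in $L^2(h\,dP)$. This gives (4), with equality when that span contains every function of $Z$. Formula (5) follows from $\omega^2h=\omega-c_0$. ∎

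**Lemma 2.** *We have $\mu(y)=1\{y>t\}-\sigma$ and*

$$q(y)=\sigma^2\Big[1+\int_0^y\frac{d\Lambda_C}{SQ}\Big]\quad(y\le t),\qquad q(y)=2\sigma^2\int_0^t\frac{A\,d\Lambda}{S}\quad(y>t).$$

*Identity (2) holds, $\mathrm E\mu=0$, and $\mathrm Eq=\mathrm E\kappa=\sigma^2A(t)$. If $d\Lambda_C\le K\,d\Lambda$ on $[0,t]$, then*

$$q(y)\le\sigma^2+K\kappa(y)\quad(y\le t),\qquad q(y)\le2\kappa(y)-2\sigma(1-\sigma)\quad(y>t).\tag{7}$$

*Proof.* For $y\le t$,

$$\mathrm EA(y\wedge C)=\int_0^yG\,dA=\frac1{S(y)}-1,\qquad\mathrm E\big[A(y\wedge C)^2\big]=2\int_0^y\frac{A\,d\Lambda}S.$$

These give $\mu$, and they give $q$ on $(t,\infty)$. For $y\le t$, integration by parts yields

$$\frac{q(y)}{\sigma^2}=2\int_0^y\frac{A\,d\Lambda}S-\frac{2A(y)}{S(y)}+\frac1{S(y)Q(y)}=\frac1{S(y)Q(y)}-2B(y).$$

The stated form follows from $d[1/(SQ)]=(2\,d\Lambda+d\Lambda_C)/(SQ)$.

Let $a(y)=\mathrm E[\omega\mid T^*=y]$. Since $m(v)S(v)=\int_v^\infty a\,dF$, we have $dm=(m-a)\,d\Lambda$. In particular, $m$ is continuous and of finite variation on $[0,t]$. Expanding $\varphi^2$ gives

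$$\mathrm E[\omega q]=\sigma^2\int_0^t\Big(2mA-2aA+\frac aQ\Big)d\Lambda.$$

Subtracting this from (6) and using (1) proves (2). The same two integrals with $\omega$ replaced by 1 give $\mathrm Eq=\mathrm E\kappa=\sigma^2A(t)$.

The first bound in (7) is immediate. For the second, $d(1/Q)\ge dA$ implies $A\le1/Q-1$, and $\int_0^td\Lambda/S=1/\sigma-1$. ∎

**Proof of Theorem 1.** Let $H$ be the measure with $H[0,v]=1/G(v)$. Then

$$A(v)=\int_{[0,v]}\Big[\frac1{S(v)}-\frac1{S(u)}\Big]dH(u),\qquad\frac1{Q(v)}-2A(v)=\int_{[0,v]}\Big[\frac2{S(u)}-\frac1{S(v)}\Big]dH(u).$$

By (2) and Fubini's theorem,

$$V_{\rm XL}-V=J+\sigma^2\int_{[0,t]}\frac{D(u,t)}{S(u)}\,dH(u).$$

This is nonnegative if $D\ge0$. Suppose instead that $D(u,t)<0$ for some $u<t$. By continuity, $D(\cdot,t)$ is bounded above by a negative constant on an interval. Choose a continuous $G$ for which $1/G$ increases by a large amount on that interval and is constant elsewhere in $[0,t]$. By Lemma 2, $J$ does not depend on $G$, so the right side becomes negative. Universal conservativeness is therefore equivalent to $D(u,t)\ge0$ for all $u<t\le\tau$.

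Assume this holds. Over increasingly fine partitions of $[u,t]$, the sum $\sum_iD(u_i,u_{i+1})$ tends to $m(t)-m(u)$, because the integrands tend uniformly to 1. Hence $m$ is nondecreasing.

Conversely, let $m$ be nondecreasing. Then $t\mapsto D(u,t)$ starts at zero, is nondecreasing while $S(t)\ge S(u)/2$, and is nonincreasing afterwards. So $D(u,\tau)\ge0$ implies $D(u,t)\ge0$ on $[u,\tau]$. If $S(\tau)\ge1/2$, the second phase does not occur. ∎

**Proof of Corollary 1.** Let $t\downarrow0$. By Lemma 2, $q\to1$ uniformly on $[0,t]$, and $q=O(p^2)$ on $(t,\infty)$. Also $\kappa\le\kappa(t)\sim p$, with equality on $(t,\infty)$. Dominated convergence gives $p\sim\Lambda_0(t)\mathrm E[r]$ and

$$\mathrm E[\omega q]\sim\Lambda_0(t)\mathrm E[\omega r],\qquad V_{\rm XL}\sim\Lambda_0(t)\mathrm E[\omega]\mathrm E[r].$$

Since $|\bar\mu|\le\Lambda_0(t)(r+\mathrm Er)$, we have $J=O(\Lambda_0(t)^2)$. This proves (3).

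For the treated and control curves, $\omega=1+e^{-L}$ and $\omega=1+e^L$ respectively. Normality gives $\mathrm E[e^{\pm L}r]=e^{\pm c}\,\mathrm E[e^{\pm L}]\,\mathrm E[r]$, which settles the case $c\ne0$. If $c=0$, then $L$ is independent of $\theta^TZ$ and hence of $T^*$. Then $m$ is constant, and (2) reduces to $V_{\rm XL}-V=J\ge0$. ∎

The remaining proofs construct studies from a joint law of $(T^*,\pi)$. We take $Z=(1,\operatorname{logit}\pi)$, or $Z=1$ if $\pi$ is constant, and generate $X$ and $C$ according to (A1) and (A2). Write $U=F(T^*)$, which is uniform on $(0,1)$. Let $x_+$ and $x_-$ maximize and minimize $\omega$ on $I$.

**Proof of Theorem 2.** *(a)* In any study, $\ell_\alpha(\pi)$ is a linear combination of the components of $Z$. By (1),

$$V-\rho V_{\rm XL}\le\inf_{\alpha\in\mathbb R^2}\mathrm Ef_{\rho,\alpha}(T^*,\pi),$$

with equality for the studies just constructed.

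Merge all $y>t$ into one isolated point. Then $y$ ranges over a compact space on which $\mu$, $q$ and $\kappa$ are continuous. The joint laws of $(T^*,\pi)$ with the prescribed first marginal and $\pi\in I$ form a convex, weakly compact set. The expectation above is affine and continuous in the law, and convex and continuous in $\alpha$. Under these conditions, Sion's minimax theorem [11] allows the supremum over laws and the infimum over $\alpha$ to be interchanged. The supremum is attained, by upper semicontinuity. For fixed $\alpha$, the best law takes $\pi$ to be the smallest maximizer of $f_{\rho,\alpha}(T^*,\cdot)$. Therefore

$$\Psi(\rho)=\max_{\text{studies}}\,(V-\rho V_{\rm XL}).$$

Every study satisfies $\omega_{\min}\sigma^2A(t)\le V_{\rm XL}\le\omega_{\max}\sigma^2A(t)$ and $V\le\omega_{\max}\sigma^2A(t)$. It follows that $R\le\Gamma$, that $R$ is the unique zero of $\Psi$, and that a maximizing study at $\rho=R$ attains $R$.

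To show $R>1$, let $\xi=q-\kappa$. This function is bounded and has mean zero. It tends to $\sigma^2$ as $y\downarrow0$, so $\mathrm E\xi^2>0$. For small $s>0$, let $\pi=x_+$ with conditional probability $1/2+s\xi(T^*)$, and let $\pi=x_-$ otherwise. Then $V_1$ does not depend on $s$, and $b=O(s)$ because $\mathrm E\mu=0$. Thus

$$V-V_{\rm XL}=s(\omega_{\max}-\omega_{\min})\mathrm E\xi^2-O(s^2)>0.$$

*(b)* Let $\pi=x_+$ if $U\le\sqrt p$, and $\pi=x_-$ otherwise. Then $\bar\mu$ equals $p-\sqrt p$ in the first stratum and $p$ in the second, so (4) gives $J=O(p^{3/2})$. Since $A(t)\sim p$ and $\kappa(t)\sim p$ as $t\downarrow0$,

$$\mathrm E[\omega q]\ge\omega_{\max}\sigma^2p,\qquad V_{\rm XL}\le\omega_{\min}\sigma^2A(t)+\omega_{\max}\sqrt p\,\kappa(t)=\omega_{\min}\,p\,[1+o(1)].$$

Hence $\liminf R\ge\Gamma$, and (a) gives the matching upper bound.

*(c)* Write $A$ for $A(t)$. For every study,

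$$V-\rho V_{\rm XL}\le\mathrm E[\omega(q-\rho\kappa)]\le\omega_{\min}\big\{(1-\rho)\sigma^2A+(\Gamma-1)\mathrm E(q-\rho\kappa)_+\big\}.\tag{8}$$

So $R\le\rho$ whenever the expression in braces is negative.

The function $q$ is bounded, and $dB=dF/(S^2Q)$ implies $\kappa(y)\ge\sigma^2F(y\wedge t)$. As $y\downarrow0$, we have $q(y)\to\sigma^2$ and $\kappa(y)\sim\sigma^2F(y)$. Substitute $U=u/\rho$. For large $\rho$, the integrand $(q-\rho\kappa)_+$ is bounded and vanishes when $u>\sup q/\sigma^2$. Dominated convergence gives

$$\rho\,\mathrm E(q-\rho\kappa)_+\to\sigma^2\int_0^1(1-u)\,du=\frac{\sigma^2}2\qquad(\rho\to\infty).$$

With $\rho=\lambda\sqrt\Gamma$, the expression in braces equals $\sigma^2\sqrt\Gamma\,[1/(2\lambda)-\lambda A+o(1)]$. Hence $\limsup R/\sqrt\Gamma\le(2A)^{-1/2}$.

For the lower bound, fix $s>0$ and distinct $x_1,x_2\in(0,1)$ with $\omega(x_j)\le(1+s)\inf_{(0,1)}\omega$. Put $z=\sqrt{2A/\Gamma}$. For small $\varepsilon$, both $x_j$ lie in $I$ and $z<p$. Let $\pi=x_+$ when $U\le z$. Otherwise choose between $x_1$ and $x_2$ with an independent fair coin.

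We have $|\operatorname{logit}x_+|\le\log(1/\varepsilon)$ and $z=O(\sqrt\varepsilon)$, so $\mathrm E\|Z\|$ stays bounded. Since $|\omega h\mu|\le1$, $b$ stays bounded too. The strata $x_1$ and $x_2$ keep $V_1$ above a fixed positive definite matrix. Thus $J=O(1)$, whereas

$$\mathrm E[\omega q]\ge\omega_{\max}\sigma^2z=\omega_{\min}\sigma^2\sqrt{2A\Gamma},$$

$$V_{\rm XL}\le(1+s)\omega_{\min}\sigma^2A+\tfrac12\omega_{\max}\sigma^2z^2[1+o(1)]=\omega_{\min}\sigma^2A\,[2+s+o(1)].$$

Letting $\varepsilon\downarrow0$ and then $s\downarrow0$ gives $\liminf R/\sqrt\Gamma\ge(2A)^{-1/2}$.

For the last assertion, take $\rho=\max(K,2)+M$ with $M=\sqrt{(\Gamma-1)/(2A)}$. By (7), $(q-\rho\kappa)_+\le\sigma^2(1-MU)_+$, whose mean is at most $\sigma^2/(2M)$. The expression in braces in (8) is then at most $\sigma^2A\,(1-\rho+M)<0$. ∎

**Proof of Theorem 3.** Choose $\alpha$ in (1) so that $\alpha^TZ=-\sigma\omega$. Since $\omega^2h=\omega-c_0$ and $\mathrm E\mu=0$,

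$$V\le\mathrm E[\omega(q+2\sigma\mu+\sigma^2)].$$

By (7), the factor in parentheses is at most $K\kappa(y)$ for $y\le t$, and at most $2\kappa(t)+\sigma^2$ for $y>t$. Moreover,

$$\kappa(t)\ge\sigma^2\int_0^t\frac{d\Lambda}{S^2}=\frac{1-\sigma^2}2,$$

so $2\kappa(t)+\sigma^2\le2\kappa(t)/(1-\sigma^2)$. Comparison with $V_{\rm XL}=\mathrm E[\omega\kappa]$ proves the bound.

For sharpness, take as strata an event $\mathcal E$ determined by $T^*$ and its complement. Let $\omega\to\infty$ on $\mathcal E$ while it stays fixed elsewhere. By (5),

$$\frac V{V_{\rm XL}}\to\frac{\mathrm{Var}(\varphi\mid\mathcal E)}{\mathrm E[\kappa\mid\mathcal E]}.$$

First take $G=S^K$ and $\mathcal E=\{T^*\le t\}$. Lemma 2 gives $\mu=-\sigma$ and $q=\sigma^2+K\kappa$ on $\mathcal E$, so the limit is $K$.

Next take $G=1$ on $[0,t]$. Then $\varphi=1\{T^*>t\}-\sigma$ and $\kappa(t)=(1-\sigma^2)/2$. For $\mathcal E=\{U\le z\}\cup\{U>1-sz\}$ with $s>0$ and $z$ small, the limit is

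$$\frac{s/(1+s)^2}{[s\kappa(t)+O(z)]/(1+s)}.$$

Letting $z\downarrow0$ and then $s\downarrow0$ gives $2/(1-\sigma^2)$. ∎
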